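\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\operatorname{col}}

\title{A Direct Convergence Proof for Nash Equilibrium Seeking in Aggregative Games over Jointly Connected and Weight-Balanced Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Huang showed that a distributed algorithm converges exponentially to the Nash equilibrium of an unconstrained, strongly monotone aggregative game with Lipschitz data, over a jointly connected and weight-balanced switching network with a dwell time. The gradient gain must be small for the chosen estimator gains, and the integral states must initially sum to zero. Their proof passes through an ancillary switched system, a consensus theorem, a perturbation lemma and a converse Lyapunov theorem. We prove the same result without any of these, by differentiating one explicit function built from a low-pass filtered Laplacian.
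\end{abstract}

\section{Introduction}
In an aggregative game, each player's cost depends on the other players only through an average, which must be estimated over a network if the Nash equilibrium (NE) is to be found in a distributed way. Continuous-time algorithms were given for static weight-balanced networks in \cite{deng,liang19} and for switching networks that are connected at all times in \cite{liang17}. Liu and Huang \cite{LH} treated jointly connected and weight-balanced networks, which may be disconnected at every instant, and extended their analysis to constrained games in \cite{LH2}.

Both \cite{LH} and \cite{LH2} obtain their Lyapunov function indirectly. An ancillary switched system is first extracted from the estimator. It is shown to be exponentially stable by means of Moreau's consensus theorem \cite{moreau} and a lemma on vanishing perturbations. A converse Lyapunov theorem then supplies a quadratic form defined through its transition matrix.

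This paper proves \cite[Theorem~1]{LH} directly, for the same algorithm and under the same assumptions. The proof has the following features.
\begin{enumerate}[(i)]
\item It uses no consensus theorem, transition matrix or converse theorem. Joint connectivity enters through one elementary inequality, Lemma~\ref{lem}, which involves no trajectories. The rest consists of computing three derivatives and adding them.
\item It gives the bound on the gradient gain as a formula in the constants of the assumptions and the two estimator gains. Remark~\ref{rem:gains} shows that no bound can serve for all estimator gains.
\end{enumerate}

Two ideas are borrowed. The first is the triangular structure of the estimator, found by Kia, Cort\'es and Mart\'inez \cite{kia} and also used inside the proof of \cite[Lemma~1]{LH}. The second is to make a weak Lyapunov function strict by adding a time integral of a persistently exciting term \cite{mazenc,loria,maghenem}; exponentially weighted integrals appear in \cite{loria}. The closest use of this idea that we know is by Bonnet and Flayac \cite{bonnet}, for consensus over undirected graphs. Directed balanced graphs were later treated by compactness in \cite{sigalotti}. Here the second inequality in \eqref{eq:M2} lets an explicit construction cover them.

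Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:main} contains the proof, and Section~\ref{sec:con} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\col(\cdot)$ for stacking, $\otimes$ for the Kronecker product, and $\bm 1_N$ for the all-ones vector. Symmetric matrices are compared in the semidefinite order. A vector $\bm v\in\mathbb R^{Nn}$ has blocks $v_1,\dots,v_N\in\mathbb R^n$. With $I=I_{Nn}$, the matrices
\[
P=\tfrac1N\bm 1_N\bm 1_N^\top\otimes I_n,\qquad P^\perp=I-P
\]
are complementary orthogonal projections.

\section{Preliminaries}\label{sec:pre}

\subsection{Game theory}
As in \cite[Theorem~1]{LH}, the actions are unconstrained. Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^n$ to minimize
\[
f_i(\bm x)=\bar f_i\Big(x_i,\frac1N\sum_{j=1}^N\phi_j(x_j)\Big),
\]
where each $\phi_j:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. An NE is a point at which no player can lower its cost by changing only its own action. Let $\nabla_1,\nabla_2$ denote the gradients in the two arguments of $\bar f_i$, and set
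\begin{align*}
\phi(\bm x)&=\col(\phi_1(x_1),\dots,\phi_N(x_N)),\\
F(\bm x)&=\col(\nabla_{x_1}f_1(\bm x),\dots,\nabla_{x_N}f_N(\bm x)),\\
J_i(x_i,s_i)&=\nabla_1\bar f_i(x_i,s_i)+\frac1N\Big(\frac{\partial\phi_i}{\partial x_i}\Big)^{\!\top}\nabla_2\bar f_i(x_i,s_i),\\
\mathbf F(\bm x,\bm s)&=\col(J_1(x_1,s_1),\dots,J_N(x_N,s_N)).
\end{align*}
The chain rule gives $\mathbf F(\bm x,P\phi(\bm x))=F(\bm x)$. The assumptions below are those of \cite{LH}. The constants $\mu,\theta,\hat\theta,l$ are positive, and the inequalities hold for all arguments.

\begin{assumption}\label{as1}
Each $f_i$ is convex and continuously differentiable in $x_i$, and
\[
(\bm x-\bm x')^\top(F(\bm x)-F(\bm x'))\ge\mu\|\bm x-\bm x'\|^2.
\]
\end{assumption}

\begin{assumption}\label{as2}
$\|F(\bm x)-F(\bm x')\|\le\theta\|\bm x-\bm x'\|$.
\end{assumption}

\begin{assumption}\label{as3}
$\|\mathbf F(\bm x,\bm s)-\mathbf F(\bm x,\bm s')\|\le\hat\theta\|\bm s-\bm s'\|$ and $\|\partial\phi(\bm x)/\partial\bm x\|\le l$.
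\end{assumption}

\begin{remark}
By convexity, the NEs are the zeros of $F$. There is exactly one, denoted $\bm x^*$, because $\bm x\mapsto\bm x-\mu\theta^{-2}F(\bm x)$ is a contraction with constant $\sqrt{1-\mu^2/\theta^2}$.
\end{remark}

\subsection{Graph theory}
The players communicate over a switching graph $\mathcal G_{\sigma(t)}$ with dwell time $\tau>0$, adjacency entries $a_{ij}(t)\in\{0,1\}$ and Laplacian $\mathcal L_{\sigma(t)}$. These terms are defined in the Appendix.

\begin{assumption}\label{as4}
There is $T>0$ such that, for every $t\ge0$, the union graph over $[t,t+T)$ is connected and $\mathcal G_{\sigma(t)}$ is weight-balanced.
\end{assumption}

Put $L(t)=\mathcal L_{\sigma(t)}\otimes I_n$ and $M(t)=L(t)+L(t)^\top$. Weight balance gives $PL=LP=0$ and
\begin{equation}\label{eq:M1}
\bm v^\top M\bm v=2\sum_{i,j}a_{ij}v_i^\top(v_i-v_j)=\sum_{i,j}a_{ij}\|v_i-v_j\|^2.
\end{equation}
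It follows that
\begin{equation}\label{eq:M2}
0\le M\le2NI,\qquad \|L\bm v\|^2\le N\bm v^\top M\bm v.
\end{equation}
The first bound uses $\sum_{i,j}\|v_i-v_j\|^2\le2N\|\bm v\|^2$. The second is the Cauchy--Schwarz inequality applied to each block $\sum_ja_{ij}(v_i-v_j)$ of $L\bm v$.

\section{Main Result}\label{sec:main}
In stacked form, the algorithm of \cite{LH} is
\begin{subequations}\label{eq:alg}
\begin{align}
\dot{\bm x}&=-\delta\,\mathbf F(\bm x,\bm s),\\
\dot{\bm s}&=-\alpha(\bm s-\phi(\bm x))-\beta L(t)\bm s-\bm\nu,\\
\dot{\bm\nu}&=\alpha\beta L(t)\bm s,
\end{align}
\end{subequations}
with gradient gain $\delta>0$ and estimator gains $\alpha,\beta>0$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. As in \cite{LH}, local existence of solutions is understood; continuity of the $J_i$ suffices. Uniqueness is not needed.

The form \eqref{eq:M1} measures disagreement only along the edges present at time $t$. To take earlier edges into account, we pass $M$ through a low-pass filter:
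\begin{equation}\label{eq:S}
S(t)=e^{-t}I+\int_0^te^{r-t}M(r)\,dr,\qquad \dot S=M-S.
\end{equation}
The symmetric matrix $S$ is used only in the analysis.

\begin{lemma}\label{lem}
Under Assumption~\ref{as4}, let $c=e^{-T-2\tau}\min\{1,\tau/N^2\}$. Then, for all $t\ge0$, we have $0\le S(t)\le2NI$, and
\[
\bm v^\top S(t)\bm v\ge c\|\bm v\|^2\quad\text{whenever }P\bm v=0.
\]
\end{lemma}

\begin{proof}
Since $S(t)$ is a weighted average of $I$ and the matrices $M(r)$, the first claim follows from \eqref{eq:M2}.

Let $H=T+2\tau$. If $t\le H$, then $S(t)\ge e^{-H}I\ge cI$. If $t>H$, let $D$ be the sum of $\|v_i-v_j\|^2$ over the edges of the union graph over $[t-T-\tau,t-\tau)$. By the dwell time, each of these edges is present for a time at least $\tau$ within $[t-H,t]$. Hence \eqref{eq:M1} gives $\bm v^\top S(t)\bm v\ge e^{-H}\tau D$.

Ignoring orientation, any two nodes are joined by a path of fewer than $N$ of these edges, so $\|v_i-v_j\|^2\le ND$ for all $i,j$. When $P\bm v=0$, we have $v_i=\frac1N\sum_j(v_i-v_j)$, and therefore $\|\bm v\|^2\le N^2D$. The second claim follows.
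\end{proof}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as1}--\ref{as4} hold, and let $\alpha,\beta>0$ be arbitrary. Define
\begin{gather}
k=\frac1\beta+4\beta N^2,\quad \gamma=\frac{4(k+2N)}{c},\quad p=1+\frac{\hat\theta^2}{\mu^2},\notag\\
\delta^*=\frac{1}{l\sqrt{p\,(\theta^2+\hat\theta^2)(\alpha^{-2}+\gamma^2)}}.\label{eq:dstar}
\end{gather}
If $0<\delta<\delta^*$, then every solution of \eqref{eq:alg} with $\sum_i\nu_i(0)=0$ exists and is bounded on $[0,\infty)$, and
\[
\bm x(t)\to\bm x^*,\quad \bm s(t)\to P\phi(\bm x^*),\quad \bm\nu(t)\to\alpha P^\perp\phi(\bm x^*)
\]
exponentially as $t\to\infty$.
\end{theorem}

\begin{proof}
Let $\bm\xi=\col(\bar{\bm x},\bm y,\bm w)$, where
\[
\bar{\bm x}=\bm x-\bm x^*,\quad \bm y=P^\perp\bm s,\quad \bm w=\bm s-\phi(\bm x)+\bm\nu/\alpha.
\]
Then $\dot{\bm s}=-\beta L\bm s-\alpha\bm w$. Using $PL=LP=0$, we get
\begin{equation}\label{eq:yw}
\dot{\bm y}=-\beta L\bm y-\alpha P^\perp\bm w,\qquad
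\dot{\bm w}=-\alpha\bm w-\frac{\partial\phi}{\partial\bm x}\dot{\bm x}.
\end{equation}
Also $P\dot{\bm\nu}=0$, so $P\bm\nu\equiv0$, and
\begin{equation}\label{eq:back}
\bm s-P\phi(\bm x)=\bm y+P\bm w,\quad
\bm\nu-\alpha P^\perp\phi(\bm x)=\alpha(P^\perp\bm w-\bm y).
\end{equation}
Since $\bm y$ and $P\bm w$ are orthogonal, Assumption~\ref{as3} gives
\begin{equation}\label{eq:x}
\dot{\bar{\bm x}}=-\delta(F(\bm x)+\bm d),\qquad
\|\bm d\|^2\le\hat\theta^2(\|\bm y\|^2+\|\bm w\|^2),
\end{equation}
where $\bm d=\mathbf F(\bm x,\bm s)-F(\bm x)$. As $\|F(\bm x)\|\le\theta\|\bar{\bm x}\|$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:speed}
\|\dot{\bm x}\|^2\le\delta^2(\theta^2+\hat\theta^2)\|\bm\xi\|^2.
\end{equation}

We now differentiate
\[
V_1=\frac{\|\bar{\bm x}\|^2}{\delta\mu},\quad
V_2=\frac4c\,\bm y^\top(kI+S)\bm y,\quad
V_3=\frac{\|\bm w\|^2}{\alpha},
\]
each time finishing with $-2a^2+2ab\le-a^2+b^2$. By \eqref{eq:x} and strong monotonicity,
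\begin{align}
\dot V_1&\le-2\|\bar{\bm x}\|^2+\tfrac2\mu\|\bar{\bm x}\|\|\bm d\|\notag\\
&\le-\|\bar{\bm x}\|^2+(p-1)(\|\bm y\|^2+\|\bm w\|^2).\label{eq:V1}
\end{align}
By \eqref{eq:S}, \eqref{eq:yw} and $1-k\beta=-4\beta^2N^2$,
\begin{align*}
\tfrac c4\dot V_2={}&-\bm y^\top S\bm y-4\beta^2N^2\bm y^\top M\bm y-2\beta(S\bm y)^\top L\bm y\\
&-2\alpha\,\bm y^\top(kI+S)P^\perp\bm w.
\end{align*}
The first two terms absorb the third. Indeed, $S^2\le2NS$ by Lemma~\ref{lem}, so \eqref{eq:M2} gives
\begin{align*}
2\beta\|S\bm y\|\|L\bm y\|&\le\tfrac1{4N}\|S\bm y\|^2+4\beta^2N\|L\bm y\|^2\\
&\le\tfrac12\bm y^\top S\bm y+4\beta^2N^2\bm y^\top M\bm y.
\end{align*}
Lemma~\ref{lem} also gives $\bm y^\top S\bm y\ge c\|\bm y\|^2$ and $\|kI+S\|\le c\gamma/4$. Hence
\begin{equation}\label{eq:V2}
\dot V_2\le-2\|\bm y\|^2+2\alpha\gamma\|\bm y\|\|\bm w\|\le-\|\bm y\|^2+\alpha^2\gamma^2\|\bm w\|^2.
\end{equation}
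Finally, by \eqref{eq:yw} and Assumption~\ref{as3},
\begin{equation}\label{eq:V3}
\dot V_3\le-2\|\bm w\|^2+\tfrac{2l}\alpha\|\bm w\|\|\dot{\bm x}\|\le-\|\bm w\|^2+\tfrac{l^2}{\alpha^2}\|\dot{\bm x}\|^2.
\end{equation}

Put $q=p(1+\alpha^2\gamma^2)$ and $V=V_1+pV_2+qV_3$. Adding \eqref{eq:V1}--\eqref{eq:V3} with these weights, and using \eqref{eq:speed} and \eqref{eq:dstar}, we obtain
\[
\dot V\le-\|\bm\xi\|^2+\frac{ql^2}{\alpha^2}\|\dot{\bm x}\|^2
\le-\Big(1-\frac{\delta^2}{\delta^{*2}}\Big)\|\bm\xi\|^2.
\]
Since $0\le S\le2NI$, there are constants $c_1,c_2>0$ with $c_1\|\bm\xi\|^2\le V\le c_2\|\bm\xi\|^2$. Therefore, as long as the solution exists,
\[
\|\bm\xi(t)\|^2\le\frac{c_2}{c_1}\,e^{-(1-\delta^2/\delta^{*2})t/c_2}\,\|\bm\xi(0)\|^2.
\]
By \eqref{eq:back} and $\|\phi(\bm x)-\phi(\bm x^*)\|\le l\|\bar{\bm x}\|$, each of $\bm x,\bm s,\bm\nu$ is within a constant multiple of $\|\bm\xi\|$ of its claimed limit. Thus the state and its derivative are bounded, the solution continues to $[0,\infty)$, and all three limits are approached exponentially.
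\end{proof}

\begin{remark}
The estimate \eqref{eq:V1} is the usual one for gradient play and has a counterpart in \cite{LH}. The saving lies in \eqref{eq:V2} and \eqref{eq:V3}. Together with Lemma~\ref{lem}, they replace the orthogonal change of basis, the ancillary system, its stability lemma with the results cited there, and the converse Lyapunov construction. The bound \eqref{eq:dstar} is conservative. We do not claim that it exceeds the bound in \cite{LH}, which is expressed through the norm of the converse Lyapunov matrix.
\end{remark}

\begin{remark}\label{rem:gains}
The statement of \cite[Theorem~1]{LH} mentions $\delta^*$ before $\alpha$ and $\beta$, but the $\delta^*$ constructed in its proof depends on both, as ours does. This dependence cannot be removed. Take $N=2$, $n=1$, $\phi_i(x_i)=x_i$, the static graph with both edges, and
\[
\bar f_1(x_1,z)=-\tfrac32x_1^2+4x_1z,\qquad \bar f_2(x_2,z)=x_2^2.
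\]
Then $f_1=\frac12x_1^2+2x_1x_2$ and $F(\bm x)=\col(x_1+2x_2,\,2x_2)$. Since $\bm x^\top F(\bm x)=(x_1+x_2)^2+x_2^2$, Assumptions~\ref{as1}--\ref{as4} hold.

Here $J_1=-x_1+4s_1$ and $J_2=2x_2$, so \eqref{eq:alg} is a linear time-invariant system on the invariant subspace $\nu_1+\nu_2=0$. Fix any $\delta>0$. At $\alpha=\beta=0$, the $x_1$-axis is an eigendirection with eigenvalue $\delta$. By continuity, an eigenvalue with positive real part persists for small $\alpha,\beta>0$, and some solution in that subspace is unbounded. Thus no $\delta>0$ works for all $\alpha,\beta>0$, and the theorem of \cite{LH} must be read with the quantifiers ordered as in Theorem~\ref{thm}.
\end{remark}

\section{Conclusion}\label{sec:con}
We have reproved the convergence theorem of Liu and Huang, under their assumptions, with a Lyapunov function given in closed form. The filtered Laplacian is uniformly positive on the disagreement subspace, and weight balance absorbs the cross term it creates. Exponential convergence for small gradient gain then follows by adding three differential inequalities.

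\appendix
A graph has nodes $1,\dots,N$ and no self-loops. The edge $(j,i)$ means that player $i$ receives information from player $j$. We set $a_{ij}=1$ if this edge is present and $a_{ij}=0$ otherwise. The Laplacian has diagonal entries $\sum_ja_{ij}$ and off-diagonal entries $-a_{ij}$. The graph is \emph{weight-balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$. It is \emph{connected} if some node has a directed path to every other node.

A \emph{switching graph} $\mathcal G_{\sigma(t)}$ with \emph{dwell time} $\tau$ is constant on each interval $[t_j,t_{j+1})$, where $t_0=0$ and $t_{j+1}-t_j\ge\tau$. Its \emph{union graph} over an interval consists of all edges present at some time in that interval. If the union is taken only over the switching instants in the interval, Assumption~\ref{as4} can only become stronger, so Theorem~\ref{thm} covers that convention too.

\begin{thebibliography}{99}
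\bibitem{deng} Z. Deng and X. Nian, ``Distributed generalized Nash equilibrium seeking algorithm design for aggregative games over weight-balanced digraphs,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~30, no.~3, pp.~695--706, 2019.

\bibitem{liang19} S. Liang, P. Yi, Y. Hong, and K. Peng, ``Exponentially convergent distributed Nash equilibrium seeking for constrained aggregative games,'' arXiv:1911.06458, 2019.

\bibitem{liang17} S. Liang, P. Yi, and Y. Hong, ``Distributed Nash equilibrium seeking for aggregative games with coupled constraints,'' \emph{Automatica}, vol.~85, pp.~179--185, 2017.

\bibitem{LH} Z. Liu and J. Huang, ``Distributed Nash equilibrium seeking in aggregative games over jointly connected and weight-balanced networks,'' \emph{IEEE Trans. Autom. Control}, pp.~3486--3493, 2025. Result numbers refer to arXiv:2405.07576.

\bibitem{LH2} Z. Liu and J. Huang, ``Distributed Nash equilibrium seeking for constrained aggregative games over jointly connected and weight-balanced switching networks,'' arXiv:2502.17867, 2025.

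\bibitem{moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{kia} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Dynamic average consensus under limited control authority and privacy requirements,'' \emph{Int. J. Robust Nonlinear Control}, 2015; arXiv:1401.6463.

\bibitem{mazenc} M. Malisoff and F. Mazenc, ``Further remarks on strict input-to-state stable Lyapunov functions for time-varying systems,'' \emph{Automatica}, vol.~41, no.~11, pp.~1973--1978, 2005.

\bibitem{loria} A. Lor\'ia, E. Panteley, D. Popovi\'c, and A. R. Teel, ``A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~2, pp.~183--198, 2005.

\bibitem{maghenem} M. Maghenem and A. Lor\'ia, ``Lyapunov functions for persistently-excited cascaded time-varying systems: Application to consensus,'' \emph{IEEE Trans. Autom. Control}, 2017.

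\bibitem{bonnet} B. Bonnet and \'E. Flayac, ``Consensus and flocking under communication failures for a class of Cucker--Smale systems,'' \emph{Syst. Control Lett.}, 2021; arXiv:1904.01368.

\bibitem{sigalotti} B. Bonnet-Weill and M. Sigalotti, ``Exponential consensus formation in time-varying multiagent systems via compactification methods,'' arXiv:2406.03286, 2024.
\end{thebibliography}

\end{document}
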